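# When Are Closed Form Causal Bounds Sharp?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the closed form, or natural, bounds on a causal query are sharp in graphs whose discrete variables share an unobserved confounder and respond to unconfounded context variables. Shridharan and Iyengar (2023) state that these bounds are sharp whenever every context variable is critical for the query, whatever the number of levels. We show that this can fail when there are mediators, and that the correct answer can depend on the number of levels. Our main result determines this dependence exactly: the sets of integers $d\ge2$ at which the closed form fails on a fixed graph with $d$-valued variables are precisely those given by the spectra of first-order sentences. For example, there is a graph on which the closed form is sharp if, and only if, $d$ is prime. Deciding sharpness from the graph is coNEXP-complete for binary variables, and undecidable when the number of levels is left open. In contrast, we give complete polynomial time graphical criteria when mediators have more levels than there are contexts, and when every treatment depends on every context variable.

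## 1 Introduction

This paper asks the following question about a causal graph with discrete variables: Can data from other contexts improve the closed form bounds in a given context, and does the answer depend on how many levels the variables have? As an example, consider Figure 1. A patient is assigned at random to a hospital $Z$, which influences both the drug $X$ that she receives and her recovery $Y$. The drug acts through a biomarker $M$. An unobserved confounder influences $X$, $M$ and $Y$. How likely is a patient at hospital $0$ to recover if she is given drug $1$?

```
    Z ----> X ----> M ----> Y
    |                       ^
    +-----------------------+
```

*Figure 1: Running example, with query $\mathbb P(Y(X=1)=1\mid Z=0)$. The variables $X,M,Y$ share an unobserved confounder.*

The natural bounds of Robins (1989) and Manski (1990) use the patients at hospital $0$ who took the drug, and allow any outcome for the rest. The hospital affects recovery directly, so it is not an instrument, and the data from hospital $1$ appear useless. However, hospital $1$ can reveal how the biomarker responds to the drug, while hospital $0$ reveals how recovery responds to the biomarker. Together they can identify the query even when the natural bounds are $[0,1]$.

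Sharp bounds are well understood for several small graphs. Balke and Pearl (1997) derive them for the binary instrumental variable model, and Song et al. (2024) treat categorical variables. Boushehrian et al. (2026) study the limits of analytical expressions for such bounds. Gabriel et al. (2023) bound decomposition effects with two binary mediators.

For general graphs, sharp bounds are given by polynomial programs (Zhang et al., 2022; Duarte et al., 2024). Sachs et al. (2023) identify a class in which a linear program (LP) suffices, and Bellot (2026) characterizes linearity when each confounded component has at most two hidden causes. Bellot (2024) uses graphical separations to improve the natural bounds. The closest work to ours is that of Shridharan and Iyengar (2023), henceforth SI. They prune the LP by grouping response functions into *hyperarcs*, and deduce a graphical condition for the natural bounds to be sharp. They work with binary variables and state that their results carry over to categorical ones.

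We determine how sharpness depends on the graph and on the number of levels. Our contributions are as follows.

(a) In Section 3 we characterize the objective coefficients of the pruned LP. The aggregation in SI is exact and the bounds computed there are valid, but SI Theorems 6–8 do not hold as stated. Computing the correct coefficients is coNP-hard in general. A single pass suffices when mediators have more levels than there are contexts.

(b) In Section 4 we give a complete graphical criterion for sharpness in the latter setting. We give a second complete criterion, over all finite state spaces, when every context variable is a parent of every treatment.

(c) In Section 5 we prove our main result. The sets of numbers of levels at which the closed form fails are exactly the first-order spectra, that is, the sets recognizable in nondeterministic time polynomial in the number of levels.

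(d) In Section 6 we show that sharpness is coNEXP-complete for every fixed number of levels. Over all finite state spaces it is undecidable, even with one context variable. The construction also applies to the natural bounds on the unconditional query $\mathbb P(Y(x)=y)$.

Earlier hardness results for causal reasoning concern the satisfiability of probabilistic formulas (Mossé et al., 2024; Bläser et al., 2025). Here the input is only a graph with a marked treatment and outcome. Dependence on the alphabet size and undecidability are both known in network coding (Dougherty et al., 2004; Li, 2023). Our device of forcing a function to be a Latin square is familiar from that literature, although we use none of its results.

The paper is organized as follows. Section 2 fixes the notation, Sections 3–6 establish the results above, and Section 7 discusses their scope. Appendix A proves a normal form for first-order sentences.

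## 2 Causal Inference Problems

Let $G$ be a directed acyclic graph on the observed variables. Each variable $V$ has a finite state space $\Omega_V$ with at least two levels, and $pa(V)$ denotes its observed parents. We use the setting of SI with a single outcome.

**Assumption 1.** *The variables are partitioned into sets $A$ and $B$. The context variables $A$ have no parents. The variables in $B$ share an unrestricted unobserved confounder that is independent of $A$.*

For a set of *treatments* $I\subseteq B$, let $G^I$ denote $G$ with the arcs into $I$ deleted. A variable is *critical* if it has a directed path to the outcome $Y$ in $G^I$.

**Assumption 2.** *The query is $\mathcal Q=\mathbb P(Y(I=q_I)=q_Y\mid A=q_A)$, where $Y\in B\setminus I$ and every treatment is critical.*

A *causal path* is a directed path in $G^I$ from a treatment to $Y$. Its first arc is a *causal arc*, and its interior vertices are *mediators*.

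Following Balke and Pearl (1994), the confounder selects a response function $r=(f_V)_{V\in B}$, where each $f_V:\Omega_{pa(V)}\to\Omega_V$ is arbitrary. Let $R_{\mathcal Q}$ be the set of $r$ that yield $Y=q_Y$ in context $q_A$ after the intervention. The data are the table $p=\mathbb P(B\mid A)$. A table is *feasible* if some distribution $\mu$ on response functions generates it. The sharp bounds $\alpha_L$ and $\alpha_U$ are the minimum and maximum of $\mu(R_{\mathcal Q})$ over all such $\mu$.

The *hyperarc* of $r$ is the map $h$ that sends each context $a\in\Omega_A$ to the values of all variables, without intervention, in that context. We call $h(a)$ a *row*, and $h^0=h(q_A)$ the *factual row*. Let $R_h$ be the set of response functions with hyperarc $h$. We only consider valid hyperarcs, those with $R_h\ne\emptyset$. The table depends on $\mu$ only through the masses $\mu_h=\mu(R_h)$. Hence, as SI show,

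$$
\alpha_L=\min\sum_h c_h^L\mu_h,\qquad \alpha_U=\max\sum_h c_h^U\mu_h, \tag{1}
$$

where both optima are over the masses that generate $p$, and

$$
c_h^L=\mathbf 1\{R_h\subseteq R_{\mathcal Q}\},\qquad c_h^U=\mathbf 1\{R_h\cap R_{\mathcal Q}\neq\emptyset\}.
$$

The *closed form* bounds are

$$
\beta_L=\mathbb P(I=q_I,Y=q_Y\mid q_A),\qquad \beta_U=1-\mathbb P(I=q_I,Y\ne q_Y\mid q_A).
$$

**Definition 3 (Sharpness).** *For given state spaces, the closed form is sharp if $(\alpha_L,\alpha_U)=(\beta_L,\beta_U)$ for every feasible table.*

The levels of each variable can be renamed separately. Sharpness therefore does not depend on the values $q_A,q_I,q_Y$, and we choose them as convenient.

## 3 Objective Coefficients of the Pruned LP

SI Theorems 6 and 7 evaluate the coefficients in (1) by a *one-row test*. If some row agrees with $q$ on the treatments and the critical context variables, both coefficients are read from its outcome. Otherwise, the test returns $(c_h^L,c_h^U)=(0,1)$. When every context variable is critical, the resulting LPs have values $\beta_L$ and $\beta_U$, which leads to SI Theorem 8.

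The first branch of this test is correct, but the second need not be. In Figure 1 the context variable is critical. Consider the hyperarc with rows

$$
(Z,X,M,Y)=(0,0,0,1)\quad\text{and}\quad(1,1,0,0).
$$

The second row gives $f_M(1)=0$, and the first gives $f_Y(0,0)=1$. Hence $c_h^L=1$, although no row has $Z=0$ and $X=1$. The same reasoning gives the valid inequality

$$
\mathcal Q\ \ge\ \mathbb P(M=0,Y=1\mid Z=0)+\mathbb P(X=1,M=0\mid Z=1)-1 .
$$

A hyperarc can also determine the outcome without determining the mediators. In Example C of SI, the treatment $M_1$ acts on $Y$ through its only observed parent $M_2$, which is a child of the context variable $W_1$. Take $M_1=0$, $M_2=W_1$ and $Y=1$ in all rows. The value of $M_2$ after setting $M_1=1$ is unknown, but both possible values lead to $Y=1$.

### 3.1 Characterizing Decisive Hyperarcs

The following definition covers both examples.

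**Definition 4 (World).** *Let $w$ assign a value to every variable. A variable $V\in B\setminus I$ is matched at $w$ if some row of $h$ agrees with $w$ on $pa(V)$, and is free otherwise. We call $w$ a world of $h$ if $w_A=q_A$, $w_I=q_I$, and every matched variable has the value that it takes in the matching rows.*

Worlds can be built in topological order, with an arbitrary choice at each free variable.

**Lemma 5.** *The set $R_h$ is obtained by prescribing the entries of each $f_V$ at the parent values that occur in a row, and leaving all other entries arbitrary. The worlds of $h$ are exactly the assignments that members of $R_h$ produce in context $q_A$ after the intervention.*

**Proof.** By induction along a topological order, $r\in R_h$ if, and only if, $f_V(h(a)_{pa(V)})=h(a)_V$ for all $V\in B$ and all $a$. This is the first claim. An evaluation after the intervention reads one entry of each $f_V$ with $V\in B\setminus I$. That entry is prescribed if $V$ is matched, and arbitrary if $V$ is free. ∎

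**Definition 6 (Decisive Hyperarc).** *A hyperarc $h$ is decisive if $h^0_I\neq q_I$ and $Y$ is matched in every world of $h$.*

**Theorem 7.** *The closed form is sharp if, and only if, no hyperarc is decisive. If it is not sharp, then for every $\epsilon>0$ there is a strictly positive feasible table with $\beta_L<\epsilon$ and $\alpha_L>1-\epsilon$.*

**Proof.** Suppose no hyperarc is decisive. If $h_I^0=q_I$, then $h^0$ is the only world, so $c^L_h=c^U_h=\mathbf 1\{h^0_Y=q_Y\}$. Otherwise $Y$ is free in some world, so $(c_h^L,c_h^U)=(0,1)$. The objectives in (1) therefore equal $\beta_L$ and $\beta_U$ at every feasible point.

Suppose $h$ is decisive. Take $r\in R_h$ and replace $f_Y$ by the constant $q_Y$. This changes neither the rows nor the worlds on the proper ancestors of $Y$. The new hyperarc $h'$ is thus decisive, and all its worlds have $Y=q_Y$. The deterministic table of $h'$ is generated only by distributions on $R_{h'}$, so it has $\alpha_L=1$ and $\beta_L=0$.

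The uniform table is feasible, since it is generated by a mixture of constant response functions. Feasible tables form a convex set, on which $\alpha_L$ is a maximum of finitely many linear functions by LP duality. Mixing in a small amount of the uniform table proves the last claim by continuity. ∎

### 3.2 Computing $c_h^L$ and $c_h^U$

The argument for Example C required every level of a mediator to occur in some row. Call the state spaces *rich* if every mediator has more than $|\Omega_A|$ levels. With one binary context variable, for example, ternary mediators are rich.

**Lemma 8.** *Suppose the state spaces are rich. If a mediator is free in some world of $h$, then $Y$ is free in some world of $h$.*

**Proof.** Each mediator has a level that occurs in no row. Keep the values that precede the free mediator in a topological order. Follow a causal path from it to $Y$, and give each mediator along the way such a level. This is allowed because an unused level at one vertex makes the next vertex free. In particular, $Y$ is free. ∎

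This yields a *forward pass*. Give the treatments the values $q_I$, and give factual values to the other variables that do not descend from a treatment. Then visit the mediators and $Y$ in topological order, copying each value from a matching row. If a visited variable is free, return $(c_h^L,c_h^U)=(0,1)$. Otherwise, return $\mathbf 1\{w_Y=q_Y\}$ for both coefficients.

**Theorem 9.**

*(a) For rich state spaces, the forward pass computes $c_h^L$ and $c_h^U$.*

*(b) Given $G$, $\mathcal Q$ and the rows of $h$, deciding whether $c_h^L=1$ is coNP-complete, even for binary variables and at most 14 context variables.*

**Proof.** (a) Every parent of a visited variable is a treatment, a mediator, or a variable that does not descend from a treatment. The pass is therefore well defined, and the values it assigns are shared by all worlds. The claim follows from Lemmas 5 and 8.

(b) A world with $w_Y\neq q_Y$ certifies that $c_h^L=0$. For hardness, we reduce from the tautology problem for Boolean circuits with fan-in and fan-out at most two. Join two nodes if one feeds the other or both feed the same gate. The resulting graph has degree at most six, so we can color it greedily with seven colors.

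Introduce context variables $S_k,Z_k$ for each color $k$ that is used, and a parentless treatment $X$ with $f_X=0$. A node of color $k$ has parents $S_k,Z_k$, together with its circuit inputs if it is a gate, or $X$ if it is an input node. It equals $Z_k$ when $S_k=1$. When $S_k=0$, a gate computes its Boolean function and an input node equals $0$. Let $Y$ be the output gate, $q_A=0$, and $q_X=q_Y=1$.

Input nodes are free in every world. A gate and its inputs have distinct colors, so every pattern of its inputs occurs in a row where its own two context variables vanish. Hence the worlds are exactly the evaluations of the circuit, and $c_h^L=1$ if, and only if, the circuit is a tautology. ∎

## 4 Graphical Criteria for Bounds in Closed Form

In Figure 1, $Z$ is not an instrument for the effect of $X$ on $Y$, but it is one for the arc $X\to M$. For rich state spaces, instruments for single arcs are all that matter.

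**Definition 10 (Instrumented Arc).** *A causal arc $X\to W$ is instrumented if $G$ has a directed path from a context variable to $X$ on which no vertex other than $X$ is a parent of $W$.*

This condition resembles that for a conditional instrument (Brito and Pearl, 2002). It can be checked with one graph search.

**Theorem 11 (Criterion for Rich State Spaces).**

*(a) If every treatment has a causal arc that is not instrumented, the closed form is sharp for all rich state spaces.*

*(b) If some treatment has $k$ causal arcs, all instrumented, the closed form is not sharp whenever every variable has at least $k+1$ levels.*

*In particular, the condition in (a) is necessary and sufficient for sharpness over all rich state spaces.*

**Proof.** (a) Let $h_I^0\ne q_I$, and let $X$ be the first treatment in a topological order with $h^0_X\neq q_X$. In every world, the variables preceding $X$ have their factual values. Take a causal arc $X\to W$ that is not instrumented. Let $S$ be the set of parents of $W$ that are proper ancestors of $X$. Every directed path from $A$ to $X$ meets $S$.

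Two rows that differ at a variable in $B$ differ at one of its parents. Thus two rows that differ at $X$ differ all along some directed path from $A$ to $X$, and so differ on $S$. A row matching $W$ in a world would agree with $h^0$ on $S$ and differ from it at $X$. Hence $W$ is free. Either $W=Y$ or Lemma 8 applies, so $h$ is not decisive.

(b) Let $X\to W_j$, $1\le j\le k$, be the causal arcs, and let $\pi_j$ be paths as in Definition 10. Take $q_X=1$, and take $q_V=0$ for all other treatments and all context variables. Let $f_X=1$ if some parent of $X$ is nonzero, and $f_X=0$ otherwise. For $V\in B\setminus\{X\}$, let $f_V$ be the least $j$ such that $V$ lies on $\pi_j$ and its predecessor on $\pi_j$ equals $j$. If there is no such $j$, let $f_V=0$.

The factual row is zero. Let row $j$ be the row in which the first vertex of $\pi_j$ equals $j$ and the other context variables vanish. In this row $X=1$, the other vertices of $\pi_j$ equal $j$, and all remaining variables vanish.

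Fix a world, and visit the critical variables in $B\setminus I$, ending with $Y$, in topological order. We show that each is matched and equals zero. By induction, all its parents other than $X$ vanish. If $X$ is not a parent, the factual row matches. Otherwise the variable is some $W_j$, and row $j$ matches by the choice of $\pi_j$. Both rows give the value zero. Hence the hyperarc is decisive. ∎

Without mediators, all state spaces are rich and $k=1$. Theorem 11 then decides sharpness for each choice of state spaces. In particular, the closed form is sharp in the multiple treatment example of SI, where there are no mediators and every context variable is a parent of $Y$.

Our second criterion places no restriction on the state spaces. Call a variable *full* if every context variable is one of its parents.

**Theorem 12 (Criterion for Full Treatments).** *Suppose every treatment is full. The closed form is sharp for all finite state spaces if, and only if, every treatment has a causal path consisting of full variables.*

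**Proof.** Suppose the paths exist and $h^0_X\ne q_X$ for a treatment $X$. Only the factual row can match a full variable. A full variable is therefore free as soon as one of its parents has a non-factual value. Assigning non-factual values along the path from $X$ makes $Y$ free.

Conversely, suppose $X$ has no such path. Let $S$ be the set of variables reachable from $X$ in $G^I$ by paths of full variables. Then $X\in S$, while $Y$ and the other treatments lie outside $S$. Make the variables in $B$ binary, and give each context variable the state space $\{0,1\}^S$. For $V\in S$, let $f_V$ be the maximum of the $V$-coordinates of the context variables. For $V\in B\setminus S$, let $f_V=0$. Choose $q$ as in Theorem 11(b).

Fix a world $w$. We show by induction that every $V\in B\setminus(I\cup S)$ is matched, and hence equals zero. If $V$ has no parent in $S$, the factual row matches. Otherwise $V$ is not full, so some context variable $Z$ is not its parent. The row with $Z=w_S$ and all other context variables zero then matches. Thus the hyperarc is decisive. ∎

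## 5 Dependence on the Number of Levels

We now give every variable the same number $d$ of levels, so that $d=2$ is the setting of SI.

**Definition 13 (Failure Set).** *The failure set $\mathcal F(G,\mathcal Q)$ is the set of $d\geq2$ such that the closed form is not sharp when every variable has $d$ levels.*

The *spectrum* $\operatorname{Spec}(\varphi)$ of a first-order sentence $\varphi$ with equality is the set of sizes of its finite models.

**Theorem 14 (Failure Sets Are Spectra).** *A set of integers is a failure set if, and only if, it equals $\operatorname{Spec}(\varphi)\setminus\{1\}$ for some first-order sentence $\varphi$. The graph can be computed from $\varphi$ in polynomial time. It has one treatment, every context variable is a parent of the outcome, and its directed paths have at most seven arcs.*

Jones and Selman (1974) proved that a set of positive integers is a spectrum if, and only if, a nondeterministic Turing machine accepts it in time polynomial in the value of the input. Thus there are fixed graphs on which the closed form is sharp exactly when $d=2$, exactly when $d\neq2$, exactly when $d$ is prime, or exactly when there is no projective plane of order $d$. Every context variable is critical in these graphs.

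The idea of the construction is as follows. The intervention frees a group of mediators, which then range over all their levels and act as universally quantified variables. Requiring a parent value to occur in some row supplies existential quantifiers, and counting levels supplies equality.

### 5.1 Rule Systems

A *rule system* $\Sigma$ has variables $x_0,\ldots,x_n$ and finitely many predicates. Each predicate $P$ has a scope $s(P)\subseteq\{0,\ldots,n\}$, and is only ever applied to $x_{s(P)}$. A predicate is either *ordinary* or one of the *fixed* predicates $N_i$, $i\ge1$. The predicate $N_i$ has scope $\{0,i\}$ and means $x_i\ne x_0$. There are two kinds of rules.

- A *cover rule* $(S,\mathcal C)$ consists of a set $S$ of indices and a nonempty set $\mathcal C$ of ordinary predicates. It requires that every value of $x_S$ extend to a value of $x$ at which some $P\in\mathcal C$ holds.
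- An *exclusion rule* is a nonempty set $\mathcal E$ of predicates. It requires that there be no $x$ at which all of them hold.

A *$d$-model* is an interpretation of the ordinary predicates over $\{0,\ldots,d-1\}$ that satisfies all rules. We assume that there is at least one rule. The following lemma is proved in Appendix A.

**Lemma 15.** *From a sentence $\varphi$ one can compute in polynomial time a rule system that has a $d$-model if, and only if, $d\in\operatorname{Spec}(\varphi)$.*

### 5.2 Constructing the Graph

The graph $G_\Sigma$ has a context variable $Z_i$ for each index $i$, and a context variable $Z_P$ for each predicate $P$. Its other variables are listed in Table 1. Some of them are indexed by *tests*. A test is a pair $t=(S,\mathcal V)$ of a set of indices and a set of graph variables. We use the following tests:

- $(S,\{T_P:P\in\mathcal C\})$ for each cover rule $(S,\mathcal C)$;
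- $(\{0\},\{T_{N_i}\})$ and $(\{i\},\{T_{N_i}\})$ for each fixed predicate $N_i$;
- $(\emptyset,\{L_{\mathcal E}\})$ for each exclusion rule $\mathcal E$.

| Variable | One for each | Parents | Response function in Lemma 16 |
|---|---|---|---|
| $X$ | | none | $0$ |
| $M_i$ | index $i$ | $A,\ X$ | $Z_i$ |
| $E_P$ | ordinary predicate $P$ | $A,\ X$ | $Z_P$ |
| $T_P$ | ordinary predicate $P$ | $M_{s(P)},\ E_P$ | $E_P$ if $P(M_{s(P)})$ holds, else $0$ |
| $T_{N_i}$ | fixed predicate $N_i$ | $M_0,\ M_i$ | $(M_i-M_0) \bmod d$ |
| $J_P$ | predicate $P$ | $A,\ T_P$ | $Z_P$ |
| $L_{\mathcal E}$ | exclusion rule $\mathcal E$ | $J_P$ for $P\in\mathcal E$ | $\min_{P\in\mathcal E}J_P$ |
| $K_t$ | test $t=(S,\mathcal V)$ | $X,\ \mathcal V$ | $\max_{V\in\mathcal V}V$ |
| $W_t$ | test $t=(S,\mathcal V)$ | $M_S,\ K_t$ | $0$ |
| $Y$ | | $A$, all $L_{\mathcal E}$, all $W_t$ | $0$ |

*Table 1: The variables in $B$. The last column is not part of the graph.*

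The query is $\mathbb P(Y(X=1)=0\mid A=0)$. A hyperarc *passes* the test $t=(S,\mathcal V)$ if every value of $(M_S,K_t)$ occurs in some row.

**Lemma 16.** *If $\Sigma$ has a $d$-model, then $G_\Sigma$ with $d$ levels has a decisive hyperarc.*

**Proof.** Use the response functions in Table 1. The factual row is zero. Every value of $(M,E)$ occurs in a row, and so does every value of $J$.

We first check that all tests are passed. For a cover rule and a value $(m_S,k)$, extend $m_S$ to some $m$ at which a predicate $P\in\mathcal C$ holds. The row with $M=m$, $Z_P=k$ and all other $Z_{P'}=0$ has $K_t=k$. The tests for $N_i$ are passed because subtraction modulo $d$ is a bijection in each argument. For an exclusion rule, setting every $Z_P=k$ gives $K_t=k$.

Thus every parent value of each $T_P$, $L_{\mathcal E}$ and $W_t$ occurs in a row, and these variables obey Table 1 in every world $w$. In particular, every $W_t$ is zero. For each exclusion rule $\mathcal E$, some $P\in\mathcal E$ is false at $w_M$, so $T_P=0$ in $w$. The factual row then matches $J_P$, which gives $J_P=0$ and $L_{\mathcal E}=0$. Hence the factual row matches $Y$. ∎

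We prove the converse for all contexts at once, since Section 6.2 needs this stronger form. Note that $X$ has the same value in all rows of a hyperarc, because it has no observed parents.

**Lemma 17.** *Suppose $\Sigma$ has no $d$-model. Let $h$ be a hyperarc of $G_\Sigma$ with $d$ levels whose rows have $X=\xi\neq1$. Then some $r\in R_h$ has the following property: in every context $a$, after the intervention $X=1$, some parent of $Y$ differs from its value in $h(a)$.*

*If $\Sigma$ has no fixed predicates, the same holds for arbitrary finite state spaces, provided $\Sigma$ has no model in which each $x_i$ ranges over $\Omega_{M_i}$.*

**Proof.** Start from any $r\in R_h$. By Lemma 5, we may change entries whose parent values occur in no row. These include all entries of $f_{M_i}$, $f_{E_P}$ and $f_{K_t}$ with $X=1$. In particular, we may choose the value of $(M,E)$ after the intervention separately in each context. We consider three cases.

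(a) *Some $W_t$ is not constant across the rows.*

Suppose first that $t$ belongs to a cover rule or a fixed predicate. Set $f_{K_t}(1,\cdot)=f_{K_t}(\xi,\cdot)$. In context $a$, copy $(M,E)$ from a row whose $W_t$ differs from that of $h(a)$. The variables $T_P$, $K_t$ and $W_t$ then take their values in that row, as required.

Suppose instead that $t=(\emptyset,\{L_{\mathcal E}\})$. All rows with a given value $\ell$ of $L_{\mathcal E}$ have the same $W_t$. For each $\ell$ that occurs, set $f_{K_t}(1,\ell)$ to the value of $K_t$ in a row with a different $W_t$. In each context, the intervention now changes $L_{\mathcal E}$ or $W_t$.

(b) *Every $W_t$ is constant across the rows, and some test $t$ is not passed.*

Take a value $(m_S,k)$ that occurs in no row. Set $M_S=m_S$ and $K_t=k$ whenever $X=1$. Give $f_{W_t}(m_S,k)$ a value other than the constant. The intervention now changes $W_t$ in every context.

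(c) *All tests are passed.*

Fix a context $a$. For each predicate $P$, ordinary or fixed, declare that $P$ holds at $m$ if some row has

$$
M_{s(P)}=m_{s(P)}\quad\text{and}\quad T_P\ne h(a)_{T_P}. \tag{2}
$$

This interpretation satisfies every cover rule $(S,\mathcal C)$. Indeed, for each $m_S$, the test $t$ of this rule provides two rows with $M_S=m_S$ and different values of $K_t$. Since $X$ is constant, the rows differ at some $T_P$ with $P\in\mathcal C$. One of them has $T_P\neq h(a)_{T_P}$, and its value of $M$ is the required extension.

Next, consider a fixed predicate $N_i$ and its first test $t$. Across the rows, $K_t$ is a function of $T_{N_i}$, which is a function of $(M_0,M_i)$. The rows with a given value of $M_0$ show $d$ values of $K_t$, and $M_i$ has only $d$ levels. Hence all pairs $(m_0,m_i)$ occur, and $f_{T_{N_i}}$ is a bijection in $m_i$. By the second test, it is also a bijection in $m_0$. The pairs at which $N_i$ fails under (2) therefore form the graph of a permutation.

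Permuting the range of one variable $x_i$ in all predicates does not affect which rules hold. By doing so for each $i\geq1$ separately, we can turn every $N_i$ into the relation $x_i\neq x_0$. Since there is no $d$-model, the interpretation (2) must violate some exclusion rule $\mathcal E$ at some $m$.

For each $P\in\mathcal E$, choose a row satisfying (2). In context $a$ after the intervention, set $M=m$. For each ordinary $P\in\mathcal E$, copy $E_P$ from the row chosen for $P$. Then $T_P\ne h(a)_{T_P}$ for all $P\in\mathcal E$. Since $A\subseteq pa(J_P)$, the resulting parent values of these $J_P$ occur in no row, so we may choose their values.

The test of $\mathcal E$ is passed, so $L_{\mathcal E}$ is not constant across the rows. Copy $(J_P)_{P\in\mathcal E}$ from a row whose $L_{\mathcal E}$ differs from that of $h(a)$. The intervention now changes $L_{\mathcal E}$ in context $a$. Every entry that we changed has the context $a$ among its arguments, so the choices for different contexts do not conflict.

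Equal numbers of levels were used only for the fixed predicates. This proves the second claim as well. ∎

### 5.3 Characterizing Failure Sets

**Proof of Theorem 14.** Given $\varphi$, take $\Sigma$ from Lemma 15. If $d\in\operatorname{Spec}(\varphi)$, Lemma 16 provides a decisive hyperarc. Otherwise, let $h_X^0\ne1$ and apply Lemma 17 in context $q_A$. Only the factual row can match $Y$, because $A\subseteq pa(Y)$. Thus $Y$ is free in some world, and $h$ is not decisive. By Theorem 7,

$$
\mathcal F(G_\Sigma,\mathcal Q)=\operatorname{Spec}(\varphi)\setminus\{1\}.
$$

The structural claims can be read from Table 1.

Conversely, fix $G$ and $\mathcal Q$. Take a function symbol $f_V$ for each $V\in B$ and a constant symbol $q_V$ for each $V\in A\cup I$. Define terms by $\tau_Z(a)=a_Z$ for $Z\in A$ and $\tau_V(a)=f_V(\tau_{pa(V)}(a))$ for $V\in B$. Let

$$
\begin{aligned}
\mathrm{Matched}_V(w)&:\quad \exists a\ \ \tau_{pa(V)}(a)=w_{pa(V)},\\
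\mathrm{World}(w)&:\quad w_{A\cup I}=q_{A\cup I}\ \wedge \bigwedge_{V\in B\setminus I}\big(\mathrm{Matched}_V(w)\to w_V=f_V(w_{pa(V)})\big).
\end{aligned}
$$

The first-order sentence

$$
\tau_I(q_A)\ne q_I\ \wedge\ \forall w\,\big(\mathrm{World}(w)\to\mathrm{Matched}_Y(w)\big)
$$

has a model of size $d\geq 2$ exactly when there is a decisive hyperarc with $d$ levels for some choice of $q$. Sharpness does not depend on this choice, so Theorem 7 completes the proof. ∎

## 6 Deciding Sharpness

### 6.1 Computational Complexity

On $G_\Sigma$ every context variable is critical, so the LPs built with the one-row test return the closed form. The hardness results below therefore also apply to deciding whether those LPs are exact.

**Theorem 18.** *Let the input be a graph and a query.*

*(a) For each fixed $d\ge2$, deciding whether the closed form is sharp with $d$ levels is coNEXP-complete.*

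*(b) It is undecidable whether the closed form is sharp for every $d\geq2$.*

**Proof.** (a) A response function has exponential size, and one can check in exponential time whether its hyperarc is decisive. Hence the problem is in coNEXP.

A dependency quantified Boolean formula asserts that there are Boolean functions $y_j(x_{S_j})$ that make a given formula $\theta(x,y)$ true for all $x\in\{0,1\}^n$. Deciding its truth is NEXP-complete (Peterson et al., 2001). Consider the sentence

$$
\exists x\,\rho_0(x)\ \wedge\ \exists x\,\neg\rho_0(x)\ \wedge\ \forall x_1\cdots x_n\ \theta\big((\rho_0(x_i))_i,(\rho_j(x_{S_j}))_j\big),
$$

where $\rho_0,\rho_1,\ldots$ are relation symbols. Restricting a model to two elements with opposite values of $\rho_0$ gives the functions $y_j$. Conversely, composing the $y_j$ with any nonconstant $\rho_0$ gives a model of size $d$. Theorem 14 completes the reduction.

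(b) It is undecidable whether a first-order sentence has a finite model (Trakhtenbrot, 1950). Models of size one can be checked directly, so the claim follows from Theorem 14. ∎

Since $\mathrm P\subsetneq\mathrm{EXP}\subseteq\mathrm{coNEXP}$, no polynomial time criterion for binary variables is both necessary and sufficient. This conclusion needs no unproved complexity assumption.

With one context variable $Z$ and one treatment $X$, Theorem 12 decides sharpness over all finite state spaces whenever the arc $Z\to X$ is present. We now show that this arc cannot be dispensed with.

**Theorem 19.** *It is undecidable whether the closed form is sharp for all finite state spaces, even with one treatment and one context variable that is a parent of the outcome.*

**Proof.** Given finitely many tiles with horizontal and vertical compatibility relations, it is undecidable whether they tile some finite torus (Gurevich and Koryakov, 1972).

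We build a rule system with variables $u_0,u_1,v_0,v_1$ and no fixed predicates. For $i,j\in\{0,1\}$ and each tile $\sigma$, it has predicates $\mathrm{Right}_i(u_0,u_1)$, $\mathrm{Up}_j(v_0,v_1)$ and $\mathrm{Tile}_{\sigma,i,j}(u_i,v_j)$. The cover rules are

$$
\forall u_i\,\exists u_{1-i}\ \mathrm{Right}_i,\qquad \forall v_j\,\exists v_{1-j}\ \mathrm{Up}_j,\qquad \forall u_i,v_j\ \bigvee_\sigma\mathrm{Tile}_{\sigma,i,j}.
$$

We exclude $\{\mathrm{Right}_i,\mathrm{Tile}_{\sigma,i,j},\mathrm{Tile}_{\sigma',1-i,j}\}$ when $\sigma'$ may not lie to the right of $\sigma$. We exclude $\{\mathrm{Up}_j,\mathrm{Tile}_{\sigma,i,j},\mathrm{Tile}_{\sigma',i,1-j}\}$ when $\sigma'$ may not lie above $\sigma$.

A tiling of a torus can be repeated to tile a $2d\times2d$ torus for some $d\geq2$. Let $u_i$ range over the horizontal coordinates of parity $i$, and $v_j$ over the vertical coordinates of parity $j$. The successor relations and the tiling then give a $d$-model.

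Conversely, take a model with finite ranges of any sizes. Choose a right successor for each element of the disjoint union of the ranges of $u_0$ and $u_1$. The successor map has a cycle, and the same holds for $v_0,v_1$. For each pair in the product of the two cycles, choose a tile whose predicate holds there. By the exclusion rules, this tiles a torus.

Lemmas 16 and 17 now show that the closed form on $G_\Sigma$ is sharp for all finite state spaces if, and only if, no torus can be tiled. Every variable of $G_\Sigma$ has all or none of the context variables as parents, and Lemma 17 does not use their number. We may therefore merge them into one variable. ∎

### 6.2 Bounds for Unconditional Queries

We finally treat the context variables as ordinary observed variables, and consider the natural bounds in their original form,

$$
\mathbb P(X=1,Y=0)\ \le\ \mathbb P(Y(X=1)=0)\ \le\ 1-\mathbb P(X=1,Y\neq0). \tag{3}
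$$

**Theorem 20.** *On the graph built from $\varphi$, with $d\ge2$ levels, the bounds (3) are sharp for every compatible observed distribution if, and only if, $d\notin\operatorname{Spec}(\varphi)$. Hence deciding their sharpness is coNEXP-hard for each fixed $d$, and undecidable over all $d$.*

**Proof.** Let $d\notin\operatorname{Spec}(\varphi)$, and take a distribution on response functions that generates the data. Replace each response function with $X\ne1$ by the one that Lemma 17 provides for its hyperarc. The data are unchanged. In every context, the intervention now leads to parent values of $Y$ that occur in no row. We may set all these entries of $f_Y$ to $0$, or all of them to $1$. Response functions with $X=1$ are unaffected by the intervention. The two choices attain the two ends of (3).

Let $d\in\operatorname{Spec}(\varphi)$. Take the positive table of Theorem 7, and a positive product distribution on $A$ with $\mathbb P(A=0)>1-\epsilon$. The lower bound in (3) is below $2\epsilon$, whereas the sharp lower bound exceeds $(1-\epsilon)^2$. The last claim follows from the reductions in Theorem 18. ∎

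## 7 Conclusion

A hyperarc can determine a counterfactual in two ways that the one-row test misses. It can pass values along mediators using different rows, or it can exhaust the levels of mediators whose values remain unknown. For rich state spaces only the first is possible. The pruned LP is then repaired by a forward pass, and sharpness of the closed form has a complete graphical criterion. When the second is also possible, sharpness can depend on the number of levels in exactly the ways that first-order logic can express.

Our results concern sharpness for all feasible data. The graphs of Section 5 are constructed for the proof, and their failures rely on the list of levels being known to be exhaustive. We leave open the extension of the criteria in Section 4 to several outcomes, and the classification of failure sets when every treatment is full.

## Appendix A. Basic Results

**Proof of Lemma 15.** We use a standard rewriting from algebraic logic that removes substitution of variables. After replacing function and constant symbols by their graphs, we may assume that $\varphi$ is relational, uses only $\neg,\wedge,\exists$, and does not contain $x_0$.

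Reserve further unused variables $u_1,u_2,\ldots$ among the $x_i$ with $i\ge1$. Replace each relational atom $\rho(x_{i_1},\ldots,x_{i_k})$ by

$$
\exists u_1\cdots u_k\,\Big(\rho(u_1,\ldots,u_k)\wedge\bigwedge_j u_j=x_{i_j}\Big).
$$

Then replace each equality $x_i=x_j$ by $\exists x_0\,(x_0=x_i\wedge x_0=x_j)$. The new sentence, which we again call $\varphi$, is equivalent to the old one. Each relation symbol is always applied to the same tuple of distinct variables, and each equality has the form $x_0=x_i$ with $i\geq1$.

For each distinct subformula $\psi$, introduce ordinary predicates $\psi^+$ and $\psi^-$ whose scope is given by the free variables of $\psi$. The cover rule $(\{0,\ldots,n\},\{\psi^+,\psi^-\})$ and the exclusion rule $\{\psi^+,\psi^-\}$ make them complementary. Add the following rules.

| $\psi$ | Exclusion rules | Cover rule |
|---|---|---|
| $x_0=x_i$ | $\{\psi^+,N_i\}$ | $(\{0\},\{\psi^+\})$ |
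| $\neg\chi$ | $\{\psi^+,\chi^+\},\ \{\psi^-,\chi^-\}$ | |
| $\chi\wedge\theta$ | $\{\psi^+,\chi^-\},\ \{\psi^+,\theta^-\},\ \{\psi^-,\chi^+,\theta^+\}$ | |
| $\exists x_i\,\chi$ | $\{\psi^-,\chi^+\}$ | $(\{0,\ldots,n\}\setminus\{i\},\{\psi^-,\chi^+\})$ |

In the first line, the exclusion rule confines $\psi^+$ to the diagonal, and the cover rule makes it the whole diagonal. The next two lines are truth tables. In the last line, the exclusion rule says that $\exists x_i\,\chi^+$ implies $\psi^+$, and the cover rule gives the converse.

The predicates of the relational atoms define an arbitrary structure of size $d$. By induction, the rules hold exactly when each $\psi^+$ is the relation defined by $\psi$ in that structure and $\psi^-$ is its complement. A final exclusion rule $\{\varphi^-\}$ requires the structure to satisfy $\varphi$. ∎

## References

A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. In *UAI*, 1994.

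A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92:1171–1176, 1997.

A. Bellot. Towards bounding causal effects under Markov equivalence. In *UAI*, 2024. arXiv:2311.07259.

A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

M. Bläser, J. Dörfler, M. Liśkiewicz, and B. van der Zander. Probabilistic and causal satisfiability: Constraining the model. arXiv:2504.19944, 2025.

A. Boushehrian, M. R. Badri, S. Akbari, and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802, 2026.

C. Brito and J. Pearl. Generalized instrumental variables. In *UAI*, 2002.

R. Dougherty, C. Freiling, and K. Zeger. Linearity and solvability in multicast networks. *IEEE Transactions on Information Theory*, 50(10), 2004.

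G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 119, 2024.

E. E. Gabriel, M. C. Sachs, and A. Sjölander. Sharp nonparametric bounds for decomposition effects with two binary mediators. *Journal of the American Statistical Association*, 118, 2023. arXiv:2112.13632.

Yu. Sh. Gurevich and I. O. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13:319–321, 1972.

N. D. Jones and A. L. Selman. Turing machines and the spectra of first-order formulas. *Journal of Symbolic Logic*, 39:139–150, 1974.

C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6), 2023.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80(2):319–323, 1990.

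M. Mossé, D. Ibeling, and T. Icard. Is causal reasoning harder than probabilistic reasoning? *Review of Symbolic Logic*, 17, 2024. arXiv:2111.13936.

G. Peterson, J. Reif, and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications*, 41:957–992, 2001.

J. M. Robins. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*, 1989.

M. C. Sachs, G. Jonzon, A. Sjölander, and E. E. Gabriel. A general method for deriving tight symbolic bounds on causal effects. *Journal of Computational and Graphical Statistics*, 32(2):567–576, 2023.

M. Shridharan and G. Iyengar. Scalable computation of causal bounds. *Journal of Machine Learning Research*, 24, 2023. arXiv:2308.02709.

Y. Song, F. R. Guo, K. C. G. Chan, and T. S. Richardson. The categorical instrumental variable model: Characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.

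B. A. Trakhtenbrot. The impossibility of an algorithm for the decision problem for finite domains. *Doklady Akademii Nauk SSSR*, 70:569–572, 1950.

J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. In *ICML*, 2022.
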